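# Learning Partial Concept Classes from Data Outside Their Support Under Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial concept says nothing about the points where it is undefined, and the existing theory of partial concept classes under Massart noise assumes that such points never occur. We ask what can be learned when they do occur, unmarked and with arbitrary labels, and the learner is judged only on the support of the target. The VC dimension then no longer decides learnability. Without noise, a class is learnable exactly when its zero-sets and one-sets have finite mutual VC dimension. Under any positive Massart noise bound, it is learnable exactly when a larger parameter, the conflict dimension, is finite. In both cases the worst-case rate in dimension $d\ge2$ is $\Theta(\sqrt{d\log(n/d)/n})$. Finally, for every $\alpha\in[1/2,1)$ we construct a class of dimension one whose minimax rate is $\Theta(n^{-\alpha})$ and whose optimal universal rate is exactly $o(n^{-\alpha})$.

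## 1. Introduction

Partial concept classes (Long, 2001; Alon et al., 2021) express assumptions such as margin by letting a concept be undefined on part of the domain. Avital, Efremenko & Hanneke (2026) showed that under Massart noise they behave like total classes. Finite VC dimension gives excess error $O(\log(n)/n)$, and finite star number gives $O(1/n)$. They also showed that total classes have five possible universal rates.

Both of their Massart conditions ask for concepts that are defined on the whole sample. Often, however, a rule describes only a subpopulation, and nobody marks which examples belong to it. We therefore keep the noise bound and ask only that the Bayes classifier *extend* the target. Can the learner still predict well wherever the target is defined?

A small example shows the difficulty. On a $\sqrt n\times\sqrt n$ grid, let each concept either label part of one row by $0$, or label part of one column by $1$. The VC dimension and the star number are both one. Now label the cells at random. The zeros of any row form a correct concept, and so do the ones of any column. After $n$ examples, a learner errs on a constant fraction of the grid. It therefore errs on $\Omega(\sqrt n)$ cells of some correct concept, and its rate is at best $n^{-1/2}$.

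We prove three results.

1. We characterize learnability in this model, with and without noise. The two characterizations differ, so an arbitrarily small noise bound can make a learnable class unlearnable.

2. We determine the worst-case rate in both cases, including its logarithm. The noiseless case rests on an $\varepsilon$-net theorem for two families, each of which may have infinite VC dimension.

3. We show that every exponent in $[1/2,1)$ occurs, both for minimax rates and for universal rates.

### 1.1. Background and Preliminaries

Let $H\subseteq\{0,1,\star\}^{\mathcal X}$ be a partial concept class, where $\star$ means undefined. For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $h_P^\star$ be its Bayes classifier. Fix $\beta\in[0,1/2)$ and write $\gamma=1-2\beta$.

**Definition 1** (Compatible pair). *For $h\in H$, the pair $(P,h)$ is $\beta$-compatible if, almost surely,*

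- $\mathbf P[h_P^\star(X)\ne Y\mid X]\le\beta$, *and*
- $h(X)\in\{h_P^\star(X),\star\}$.

A learner receives $n$ i.i.d. examples from $P$ and returns a possibly randomized classifier $\hat h_n$. It knows $H$ and $\beta$, but not which examples lie in the support of $h$.

**Definition 2** (Excess error on the support). *Let*
$$\mathcal E(n,P,h)=\mathbb E\Big[\mathbb 1_{\{h(X)\neq\star\}}\big(\mathbb 1_{\{\hat h_n(X)\ne Y\}}-\mathbb 1_{\{h(X)\ne Y\}}\big)\Big].$$
*The minimax rate $\mathcal R_\beta(n,H)$ is the infimum over learners of the supremum of $\mathcal E(n,P,h)$ over $\beta$-compatible pairs. The class is $\beta$-learnable if $\mathcal R_\beta(n,H)\to0$.*

When $h$ is defined almost everywhere, this is the usual excess error. In general, with $\mathrm{dis}(h)=\mathbf P[h(X)\ne\star,\ \hat h_n(X)\ne h(X)]$, we have
$$\gamma\,\mathrm{dis}(h)\le\mathcal E(n,P,h)\le\mathrm{dis}(h).\tag{1}$$

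**Complexity Measures** The VC dimension and the star number of $H$ refer to patterns that are defined on all the points involved. Following Hu & Peale (2023), the *mutual VC dimension* of two set families is the largest size of a set shattered by both. Put $H^b=\{h^{-1}(b):h\in H\}$ for $b\in\{0,1\}$.

**Definition 3** (Mutual and conflict dimensions). *Let $\mathfrak m(H)$ be the mutual VC dimension of $H^0$ and $H^1$. The conflict set of two concepts is $\mathrm{Con}(h,g)=\{x:\{h(x),g(x)\}=\{0,1\}\}$, and the conflict dimension is*
$$\mathfrak c(H)=\sup_{g\in H}\mathrm{VC}\big(\{\mathrm{Con}(h,g):h\in H\}\big).$$

We have $\mathrm{VC}(H)\le\mathfrak m(H)\le\mathfrak c(H)$. For the second inequality, take $g$ equal to $0$ on a mutually shattered set. For total classes all three coincide. If $\mathfrak m(H)=0$, no two concepts conflict and the minimax rate is zero, so we assume $\mathfrak m(H)\ge1$.

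**Measurability and Notation** We take $\mathcal X$ countable to avoid questions of measurability. We write $\mathrm{Log}(t)=\max\{1,\log t\}$ and $\Phi_k(t)=\sum_{i\le k}\binom ti$. By the Sauer–Shelah lemma, a family of VC dimension $k$ has at most $\Phi_k(t)$ traces on $t$ points.

### 1.2. Related Work

**Partial Concept Classes** Alon et al. (2021) characterize realizable and agnostic learnability by the VC dimension, and Zou (2026) treats the optimal agnostic sample complexity. In those models a concept is charged a mistake wherever it is undefined. The learner may then pay for errors on the support with successes elsewhere, which Definition 2 does not allow.

**Multi-Group Learning** Comparing with a predictor only where it is defined is the criterion of sleeping experts (Freund et al., 1997) and of multi-group learning (Rothblum & Yona, 2021; Tosh & Hsu, 2022). Bergam et al. (2026) study a transductive version. The closest results are the fast rates of Ardeshir et al. (2026) without noise, and of Sun et al. (2026) under a group-wise Massart condition. These rates require the family of groups, which here is the family of supports, to be finite or of finite VC dimension. We make no such assumption. To our knowledge, no necessary and sufficient condition for learnability was known in either noise regime.

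**Massart Noise and Universal Rates** For total VC classes, Massart noise gives rates within a logarithm of $1/n$ (Massart & Nédélec, 2006). Intermediate powers arise from weaker noise conditions (Tsybakov, 2004). In our model they arise from the class alone, even with deterministic labels. Universal rates are due to Bousquet et al. (2021), and optimal little-$o$ rates to Hanneke & Moran (2026).

## 2. Main Results

**Learnability** The first theorem says that each of the two dimensions governs one noise regime.

**Theorem 1.** *Let $H$ be a partial concept class.*

- *$H$ is $0$-learnable if and only if $\mathfrak m(H)<\infty$.*
- *For each $\beta\in(0,1/2)$, $H$ is $\beta$-learnable if and only if $\mathfrak c(H)<\infty$.*

Both gaps in $\mathrm{VC}\le\mathfrak m\le\mathfrak c$ can be infinite. The class consisting of $\{1,\star\}^{\mathbb N}$ and the all-zero function has $\mathfrak m=1$ and $\mathfrak c=\infty$. It is learnable without noise and unlearnable for every $\beta>0$.

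Halfspaces with margin $1/4$ in the unit ball of $\ell_2$ have finite VC dimension but $\mathfrak m=\infty$. Indeed, take any finite number of the points $(e_0+e_i)/\sqrt2$. For small $\delta$, the normals $\pm(\frac{\sqrt2}{4}e_0+\delta\sum_i\pm e_i)$ shatter them by one-sets and by zero-sets. This standard example is thus unlearnable once points inside the margin carry arbitrary labels.

**Worst-Case Rates** The optimal rate is the square root of the familiar $d\log(n/d)/n$.

**Theorem 2.** *With $\mathfrak m=\mathfrak m(H)$ and $\mathfrak c=\mathfrak c(H)$,*
$$\mathcal R_0(n,H)=O\left(\sqrt{\frac{\mathfrak m\,\mathrm{Log}(n/\mathfrak m)}{n}}\right),\qquad \mathcal R_\beta(n,H)=O\left(\frac1{1-2\beta}\sqrt{\frac{\mathfrak c\,\mathrm{Log}(n/\mathfrak c)}{n}}\right).$$
*Conversely, for every $d\ge2$ there are classes $H,H'$ of VC dimension and star number one, with $\mathfrak m(H)\le d$ and $\mathfrak c(H')\le d$, such that for all $n\ge d$ and $\beta\in(0,1/2)$,*
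$$\mathcal R_0(n,H)=\Omega\left(\sqrt{\frac{d\,\mathrm{Log}(n/d)}n}\right),\qquad\mathcal R_\beta(n,H')=\Omega_\beta\left(\sqrt{\frac{d\,\mathrm{Log}(n/d)}n}\right).$$

*Remark 2.1.* The upper bounds use the noise condition only on the support of the target. The lower bounds satisfy it everywhere.

**Minimax and Universal Rates** Individual classes fill the whole range of exponents.

**Theorem 3.** *For every $\alpha\in[1/2,1)$ there is a class $H_\alpha$ whose VC dimension, star number, $\mathfrak m$ and $\mathfrak c$ all equal one, and for which the following hold for every $\beta\in[0,1/2)$.*

- *$\mathcal R_\beta(n,H_\alpha)=\Theta(n^{-\alpha})$, with constants depending on $\alpha$ and $\beta$.*
- *Some learner has $\mathcal E(n,P,h)=o(n^{-\alpha})$ for every $\beta$-compatible pair.*
- *For every learner and every $R(n)=o(n^{-\alpha})$, some $\beta$-compatible pair has $\mathcal E(n,P,h)\ge R(n)$ for infinitely many $n$.*

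## 3. Transductive Learning Algorithm and Worst-Case Rates

Like the transductive ERM of Hanneke & Moran (2026), our learner uses labels on only half of the sample. It cannot select a single concept, because many concepts with different supports may be correct at once. It keeps every *plausible* concept and hedges among them.

**Algorithm 1** Transductive learning on the support

1. Set $N=\lceil n/2\rceil$. Keep the first $N$ examples with their labels, indexed by $S=[N]$.
2. Take the next $N-1$ points without labels, and insert the test point among them at a uniformly random position. Index these points by $T=\{N+1,\dots,2N\}$.
3. Let $V$ be the set of plausible patterns of $H$ on the $2N$ points (Appendix A).
4. Choose $f\in[0,1]^T$ minimizing $\max_{h\in V}\sum_{i\in T:\,h_i\ne\star}|f_i-h_i|$.
5. Predict $1$ with probability $f_i$, where $i$ is the position of the test point.

Steps 3 and 4 do not use the position of the test point. Hedging is cheap when plausible patterns rarely conflict.

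**Lemma 4** (Separation). *If any two members of $V$ conflict on at most $s$ indices, the minimum in Step 4 is at most $\sqrt{sN}$.*

**Proof:** For a distribution $\nu$ on $V$, put $\nu_i^b=\nu(h_i=b)$. By the minimax theorem, the minimum equals $\max_\nu\sum_{i\in T}\min\{\nu_i^0,\nu_i^1\}$. By Cauchy–Schwarz, each such sum is at most $(N\sum_i\nu_i^0\nu_i^1)^{1/2}$. Finally, $2\sum_i\nu_i^0\nu_i^1$ is the expected number of conflicts in $T$ between two independent draws from $\nu$, so it is at most $s$. $\square$

The position of the test point is independent of the ordered points and of the labels on $S$. Hence, if the target is plausible with probability at least $1-1/N$, then
$$\mathrm{dis}(h)\le\sqrt{s/N}+1/N.\tag{2}$$

When $\mathfrak c$ is finite, a concept is plausible if the labels favor it on each of its large conflict sets. When only $\mathfrak m$ is finite, there may be too many conflict sets for a union bound. We then prove a two-family version of the $\varepsilon$-net theorem of Haussler & Welzl (1987). It says that if a typical sample misses a large intersection $A\cap B$, then some part of that intersection is shattered by both families (Lemma 5).

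The lower bounds hide a line of a finite plane among random labels. Their logarithm is analogous to the one in the $\varepsilon$-net lower bound of Komlós et al. (1992). Theorems 1 and 2 are proved in Appendices A–C.

## 4. Universal Rates

The grid of the introduction is the edge set of a complete bipartite graph. Sparser graphs give faster rates, and arranging copies of a graph in a tree lets a single target be hard at infinitely many sample sizes.

Put $p=1/\alpha$. Lemma 7 provides a constant $K$ and, for all large $v$, a bipartite graph $F_v$ with $v$ vertices on each side and at least $v^p/2$ edges, in which any $t$ vertices span at most $Kt^p$ edges. Let $G$ be the disjoint union of these graphs. It obeys the same bound $Kt^p$. Write $b(u)\in\{0,1\}$ for the side of a vertex $u$.

The domain of $H_\alpha$ consists of a dummy point $x_0$ and all pairs $(w,e)$, where $w$ is a finite sequence of vertices and $e$ is an edge. A concept is given by an infinite vertex sequence $u_1,u_2,\dots$ and, for each $j$, a set $E_j$ of edges at $u_j$. It gives the label $b(u_j)$ to $((u_1,\dots,u_{j-1}),e)$ for $e\in E_j$, and is undefined elsewhere.

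Two concepts can conflict only in the copy of $G$ where their sequences first differ, and there only on one edge. All four dimensions therefore equal one.

The learner for Theorem 3 runs exponential weights separately at each point, with priors chosen jointly from the unlabeled sample. Its cumulative excess error is $O(|U|^{1-\alpha})$, where $U$ is the set of distinct sample points. This gives both upper bounds, since $|U|\le n+1$ always and $\mathbb E|U|=o(n)$ for each fixed distribution. The proof is in Appendix D.

## 5. Conclusion

Once data may fall outside the support of the target, learnability depends on how concepts conflict with one another. Massart noise changes which classes are learnable, and no finite list of minimax or universal rates remains. We have not determined the optimal dependence on $\beta$ in Theorem 2, nor a formula for the rate of an arbitrary class. In particular, we do not know whether the exponent of a class can vary with $\beta\in(0,1/2)$.

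## References

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. On combinatorial testing problems. *Annals of Statistics*, 2010.

Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

Ardeshir, N., Deng, S., Hsu, D., and Liu, J. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922, 2026.

Avital, A., Efremenko, K., and Hanneke, S. Learning partial concept classes and universal rates under Massart noise. *ICML*, 2026.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Bergam, N., Deng, S., and Hsu, D. The price of multi-group transductive learning. arXiv:2606.04423, 2026.

Bousquet, O., Hanneke, S., Moran, S., van Handel, R., and Yehudayoff, A. A theory of universal learning. *STOC*, 2021.

Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. Using and combining predictors that specialize. *STOC*, 1997.

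Hanneke, S. and Moran, S. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

Haussler, D. and Welzl, E. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

Hu, L. and Peale, C. Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*, 2023.

Komlós, J., Pach, J., and Woeginger, G. Almost tight bounds for $\varepsilon$-nets. *Discrete & Computational Geometry*, 1992.

Long, P. On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses. *COLT*, 2001.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

Rothblum, G. and Yona, G. Multi-group agnostic PAC learnability. *ICML*, 2021.

Sun, H., Chzhen, E., Ganassali, L., and Stoltz, G. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.

Tosh, C. and Hsu, D. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

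Tsybakov, A. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.

Zou, L.-Y. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## A. Proof of the Upper Bounds in Theorem 2

We may assume that the relevant dimension is at most $n$, since otherwise the bound is trivial. Identify concepts with their patterns on $[2N]$.

A *half* is a set containing exactly one index from each pair $\{i,N+i\}$. Generate the $2N$ points by drawing them i.i.d. and then swapping each pair independently with probability $1/2$. Conditionally on the first draw, and in its indexing, the patterns of $H$ are fixed and the labeled set $S$ is a uniformly random half.

### A.1. Finite Conflict Dimension

Let $L=\log(N\Phi_{\mathfrak c}(2N))$. For a subset $D$ of the support of $h$, put
$$Z(h,D)=\sum_{i\in D\cap S}\big(\mathbb 1_{\{Y_i=h_i\}}-\mathbb 1_{\{Y_i\ne h_i\}}\big).$$
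Call $h$ plausible if $Z(h,D)\ge\gamma|D|/8-2L/\gamma$ for every $D=\mathrm{Con}(h,g)$ with $g\in H$.

On $D=\mathrm{Con}(h,g)$ we have $Z(h,D)+Z(g,D)=0$. Two plausible patterns therefore conflict on at most $s=16L/\gamma^2$ indices.

Now let $h$ be the target, and fix one of its at most $\Phi_{\mathfrak c}(2N)$ conflict sets $D$. The pairs contribute independent terms $\xi\in\{-1,0,1\}$ to $Z(h,D)$. At least $|D|/2$ pairs meet $D$. For each of them, the labeled member lies in $D$ with probability at least $1/2$, and in that case $\xi$ has conditional mean at least $\gamma$. Since $e^t\le1+t+t^2$ for $|t|\le1$, such a pair satisfies $\mathbb Ee^{-\gamma\xi/2}\le1-\gamma^2/8$. Hence
$$\mathbb E\,e^{-\gamma Z(h,D)/2}\le e^{-\gamma^2|D|/16}.$$
By Markov's inequality, the condition for $D$ fails with probability at most $e^{-L}$. The target is thus plausible with probability at least $1-1/N$. As $L=O(\mathfrak c\,\mathrm{Log}(n/\mathfrak c))$, the bound follows from (1) and (2). $\square$

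### A.2. Finite Mutual Dimension

Let $k=128\mathfrak m$ and $L=\log_2(2N\Phi_k(2N))$. For $A,I\subseteq[2N]$ and a family $\mathcal B$ of subsets of $[2N]$, define the downward closed family
$$\mathcal D_I(A,\mathcal B)=\{J\subseteq[2N]:\text{ some }B'\in\mathcal B\text{ has }I\subseteq B'\text{ and }B'\cap A\cap J=\emptyset\}.$$
Call a half $S$ *typical for $(A,\mathcal B)$* if, whenever $|I|\le k$ and $S\in\mathcal D_I(A,\mathcal B)$, at least a $2^{-L}$ fraction of all halves belong to $\mathcal D_I(A,\mathcal B)$. For fixed $(A,\mathcal B)$, a union bound over $I$ shows that a random half is atypical with probability at most $\Phi_k(2N)2^{-L}=1/(2N)$.

**Lemma 5** (Mutual $\varepsilon$-net lemma). *Let $\mathcal A,\mathcal B$ have mutual VC dimension at most $\mathfrak m$, and let $A\in\mathcal A$ and $B\in\mathcal B$. Suppose $S$ is typical for both $(A,\mathcal B)$ and $(B,\mathcal A)$, and $A\cap B\cap S=\emptyset$. Then $|A\cap B|\le k+86L$.*

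**Proof:** Let $W=A\cap B$ and $\ell=\lfloor|W|/k\rfloor$. We may assume $\ell\ge1$. Fix disjoint sets $W_1,\dots,W_k\subseteq W$ of size $\ell$, and draw $r_j\in W_j$ uniformly and independently. For $u\subseteq[k]$ write $r_u=\{r_j:j\in u\}$.

Let $\theta_{\mathcal B}(r,u)$ be the fraction of sets $J\subseteq r_{[k]\setminus u}$ such that some member of $\mathcal B$ contains $r_u$ and misses $J$. We first show that, for each $u$,
$$\mathbb E_r\log_2\frac1{\theta_{\mathcal B}(r,u)}\le\frac L\ell.\tag{3}$$
Condition on $I=r_u$, and write $\mathcal D=\mathcal D_I(A,\mathcal B)$. The set $B$ witnesses $S\in\mathcal D$. By typicality, a uniformly random half $S'$ lies in $\mathcal D$ with probability at least $2^{-L}$.

Order each $W_j$ with $j\notin u$ at random, and let $R_t$ consist of their $t$-th elements. The sets $R_1,\dots,R_\ell$ are disjoint, and each is distributed as $r_{[k]\setminus u}$. Because $W$ misses the half $S$, it contains at most one index from each pair. Given the orderings, the sets $S'\cap R_t$ are therefore independent uniform subsets of the $R_t$. Since $\mathcal D$ is downward closed,
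$$2^{-L}\le\prod_{t=1}^\ell\mathbf P_{S'}[S'\cap R_t\in\mathcal D].$$
As $R_t\subseteq A$, each factor is distributed as $\theta_{\mathcal B}(r,u)$ given $r_u$. Taking logarithms and expectations proves (3).

Next let $u$ contain each $j$ independently with probability $1/3$, and put $\Delta_{\mathcal B}(r)=\mathbb E_u\log_2(1/\theta_{\mathcal B}(r,u))$. Define $\Delta_{\mathcal A}$ symmetrically. By (3) and its counterpart for $\mathcal A$, we can fix $r$ with $\Delta_{\mathcal A}+\Delta_{\mathcal B}\le2L/\ell$. Let $R=r_{[k]}$.

A uniform $z\in\{0,1,\star\}^R$ is obtained by placing ones on $r_u$ and zeros on a uniform subset of the rest. So $z$ is extended by the indicator of some member of $\mathcal B$ with probability $\mathbb E_u\theta_{\mathcal B}(r,u)$. By Jensen's inequality this is at least $2^{-\Delta_{\mathcal B}}$.

For any $R'\subseteq R$, a fixed binary pattern on $R'$ extends $z|_{R'}$ with probability $(2/3)^{|R'|}$. Hence $\mathcal B$ has at least $(3/2)^{|R'|}2^{-\Delta_{\mathcal B}}$ traces on $R'$. A family of VC dimension $d$ has at most $\Phi_d(|R'|)\le8^d(9/8)^{|R'|}$ traces there. Since $\log_2(4/3)>3/8$, it follows that $\mathcal B$ shatters a subset of $R'$ of size at least $|R'|/8-\Delta_{\mathcal B}/3$. The analogous statement holds for $\mathcal A$.

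Apply this to $\mathcal B$ on $R$, and then to $\mathcal A$ on the resulting shattered set. We obtain a set shattered by both families, so
$$\mathfrak m\ge\frac k{64}-\frac{\Delta_{\mathcal A}+\Delta_{\mathcal B}}3\ge2\mathfrak m-\frac{2L}{3\ell}.$$
Thus $\ell\le2L/(3\mathfrak m)$, and $|W|<k(\ell+1)\le k+86L$. $\square$

For $\beta=0$, call $h$ plausible if it agrees with the labels on $S$ wherever it is defined, and $S$ is typical for both $(h^{-1}(0),H^1)$ and $(h^{-1}(1),H^0)$. The target is plausible with probability at least $1-1/N$.

If $h$ and $g$ are plausible, their conflict set misses $S$. Lemma 5 then applies to $h^{-1}(0)\cap g^{-1}(1)$ and to $g^{-1}(0)\cap h^{-1}(1)$. We may therefore take $s=2k+172L=O(\mathfrak m\,\mathrm{Log}(n/\mathfrak m))$ in (2). $\square$

## B. Proof of Theorem 1

Sufficiency follows from Appendix A.

Suppose $\mathfrak m(H)=\infty$. Take a set $U$ of size $2n$ shattered by $H^0$ and $H^1$. Use the uniform marginal on $U$ and a deterministic labeling $y$, chosen uniformly at random. For each $b\in\{0,1\}$ there is $h_b\in H$ with $h_b^{-1}(b)\cap U=y^{-1}(b)$, and it is $0$-compatible with this distribution. The test point is unseen with probability at least $1/2$, so $\mathbb E_y[\mathrm{dis}(h_0)+\mathrm{dis}(h_1)]\ge1/4$. Hence $\mathcal R_0(n,H)\ge1/8$.

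Suppose $\mathfrak c(H)=\infty$ and $\beta>0$. Take $g\in H$ and a large finite set $U$ shattered by the conflict sets of $g$. In particular, $g$ is defined on $U$. Use the uniform marginal on $U$, and consider two scenarios.

- The target is $g$, and each observed label is flipped independently with probability $\beta$.
- A set $D$ contains each point of $U$ independently with probability $\beta$. Labels are deterministic and differ from $g$ exactly on $D$. The target is a concept $h_D$ with $\mathrm{Con}(h_D,g)\cap U=D$.

Both scenarios give $\beta$-compatible pairs. Let $E$ be the event that the sample points and the test point $X$ are all distinct. On $E$, the learner's input has the same law in both scenarios, and in the second it is independent of $\{X\in D\}$.

Put $\rho=\mathbf P[E,\ \hat h_n(X)\ne g(X)]$. The excess error is at least $\gamma\rho$ in the first scenario. Its average in the second is at least $\beta(\mathbf P[E]-\rho)$. Letting $|U|\to\infty$ gives $\mathcal R_\beta(n,H)\ge\beta\gamma/(\beta+\gamma)$ for every $n$. $\square$

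## C. Proof of the Lower Bounds in Theorem 2

We use the standard second-moment method for detecting a planted set (see Addario-Berry et al., 2010).

**Lemma 6** (Hidden line). *Let $q$ be prime. Under a distribution $Q$, an example is, with probability $\pi$, a uniform point of $\mathbb F_q^2$ with a label of law $\lambda_0$. Otherwise it lies outside this plane. For a line $\ell$, obtain $Q_\ell$ by changing the label law on $\ell$ to $\lambda_1$. Let $\chi=\chi^2(\lambda_1\|\lambda_0)$. If $n\pi\chi\le\frac12q\log q$, then for every $x\in\mathbb F_q^2$,*
$$\mathrm{TV}\Big(\frac1{q+1}\sum_{\ell\ni x}Q_\ell^n,\ Q^n\Big)\le\frac12.$$

**Proof:** We have $\mathbb E_Q\big[\frac{dQ_\ell}{dQ}\frac{dQ_{\ell'}}{dQ}\big]=1+\pi\chi|\ell\cap\ell'|/q^2$. Distinct lines through $x$ meet in one point. So the $\chi^2$-divergence of the mixture from $Q^n$ is at most
$$e^{n\pi\chi/q^2}-1+\frac{e^{n\pi\chi/q}}{q+1}\le e^{1/(2e)}-1+\frac{\sqrt q}{q+1}<1.$$
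Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. $\square$

Let $k=\lfloor d/2\rfloor$. Each class below is a union, over primes $q$, of classes on disjoint domains. Every concept is constant on its support, so the VC dimension and the star number equal one.

To *plant* a collection of planes, select each plane independently with probability $1/2$, and choose a uniformly random line in each selected plane. A given point lies on a planted line with probability $1/(2q)$. Conditionally on this event, the line is uniform among those through the point.

**The class $H'$.** Take $k$ groups of $q$ copies of $\mathbb F_q^2$. A *line concept* labels at most one line in each plane by $0$. A *plane concept* labels at most one whole plane in each group by $1$.

The conflict sets of a plane concept shatter at most two points in each of its planes. Those of a line concept shatter at most one point in each group. Hence $\mathfrak c(H')\le2k\le d$.

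Use the uniform marginal on these $kq$ planes, and plant them. Let the Bayes label be $0$ on planted lines and $1$ elsewhere, and flip labels with probability $\beta$. Let $h_0$ be the line concept formed by the planted lines. To form the plane concept $h_1$, pick a uniformly random plane from each group and keep it if it has no planted line. Both concepts are $\beta$-compatible with the distribution.

For each point $x$, the probabilities of contradicting $h_0$ and $h_1$ at $x$ add up to
$$\frac1{2q}\Big(\mathbf P[\hat h_n(x)=1\mid x\text{ is on a planted line}]+\mathbf P[\hat h_n(x)=0\mid\text{its plane has no planted line}]\Big).\tag{4}$$
Condition on the other planes, and apply Lemma 6 with $\pi=1/(kq)$ and $\chi=\gamma^2/(\beta(1-\beta))$. If $q^2\log q\ge2n\chi/k$, then (4) is at least $1/(4q)$. By (1), $\mathcal R_\beta(n,H')\ge\gamma/(8q)$.

**The class $H$.** Take $k$ planes and replace each point by infinitely many clones. A concept either labels a finite set by $0$, or chooses at most one line in each plane and labels all clones of the points on these lines by $1$. Then $\mathfrak m(H)\le\mathrm{VC}(H^1)\le2k\le d$.

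Use the uniform marginal on $M$ clones of every point, and plant the planes. Choose a deterministic labeling as follows. Clones on planted lines get label $1$. Every other clone independently gets label $0$ with probability $1/q$, and $1$ otherwise. The planted lines form a $0$-compatible concept, and so do the clones labeled $0$.

Except with probability at most $(n+1)^2/M$, no clone repeats among the sample and the test point. Up to this error we may treat all labels as fresh draws. At a test point $x$, the two probabilities of contradiction then add up to at least (4), with the predictions $0$ and $1$ exchanged.

Lemma 6 applies with $\pi=1/k$, $\lambda_0=\mathrm{Bernoulli}(1-1/q)$ and $\lambda_1=\mathrm{Bernoulli}(1)$, so that $\chi=1/(q-1)\le2/q$. Letting $M\to\infty$ gives $\mathcal R_0(n,H)\ge1/(8q)$ whenever $q^2\log q\ge4n/k$.

Finally, by Bertrand's postulate, for every $t>0$ there is a prime $q=O(1+\sqrt{t/\mathrm{Log}\,t})$ with $q^2\log q\ge t$. Taking $t=2n\chi/k$ for $H'$ and $t=4n/k$ for $H$ proves both bounds. $\square$

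## D. Proof of Theorem 3

Recall that $p=1/\alpha\in(1,2]$, and put $a=p-1$. Constants $C$ depend only on $\alpha$ and may change from line to line.

**Lemma 7.** *The graphs $F_v$ described in Section 4 exist for all large $v$.*

**Proof:** For $a=1$, take the complete bipartite graph. Otherwise, include each edge independently with probability $v^{a-1}$, and let $K=\max\{4,1/(1-a)\}$. With probability tending to one, there are at least $v^p/2$ edges.

Fix $t\le2v$ and put $z=2v/t\ge1$. The number of edges spanned by $t$ given vertices is binomial with mean $\mu\le t^2v^{a-1}/4$. Since $e\mu/(Kt^p)\le(e/8)z^{a-1}<1$, this number reaches $Kt^p$ with probability at most
$$\big(e\mu/(Kt^p)\big)^{Kt^p}\le\big((e/8)z^{a-1}\big)^{Kt}\le\big((e/8)^4/z\big)^t.$$
There are at most $(ez)^t$ sets of $t$ vertices. The total failure probability is therefore at most $\sum_{t\ge1}(e^5/8^4)^t<0.04$. $\square$

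### D.1. Upper Bounds

For $s,t\ge0$ define
$$\phi(s,t)=\inf_{0<f<1}\Big(s\log\frac1f+t\log\frac1{1-f}\Big).$$
This function is symmetric, is nondecreasing in each argument, and vanishes if $s$ or $t$ does. For $s\ge t>0$, taking $f=s/(s+t)$ gives $\phi(s,t)\le t(1+\log(2s/t))$. Consequently
$$\phi(s,t)^p\le C\,s^{a/2}\,t^{1+a/2}.\tag{5}$$

**Lemma 8.** *For finitely supported weights $\nu_u\ge0$ on the vertices of $G$, with sum $\sigma$,*
$$\sum_{\{u,u'\}\in E(G)}\phi(\nu_u,\nu_{u'})^p\le C\Big(\sigma^p-\sum_u\nu_u^p\Big).$$

**Proof:** Sort the weights as $\nu_{(1)}\ge\nu_{(2)}\ge\cdots$. For $i\ge0$, let $V_i$ be the vertices with ranks in $[2^i,2^{i+1})$, and put $m_i=2^i\nu_{(2^i)}$. Then $m_i\le\sigma$. Comparing $m_j$ with the weights of ranks in $(2^{j-1},2^j]$ gives $\sum_{j\ge1}m_j\le2(\sigma-\nu_{(1)})$.

For $i\le j$, split $V_j$ into parts of size $2^i$. This shows that at most $2^{j-i}K2^{(i+1)p}\le4K2^{j+ia}$ edges join $V_i$ to $V_j$. No edge lies within $V_0$. By (5), the sum in the lemma is at most
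$$C\sum_{j\ge1}\sum_{i\le j}2^{-(j-i)a/2}\,m_i^{a/2}\,m_j^{1+a/2}\le C\sigma^a\sum_{j\ge1}m_j\le C\sigma^a(\sigma-\nu_{(1)}).$$
On the other hand, by concavity of $t\mapsto t^a$,
$$\sigma^p-\sum_u\nu_u^p\ge\sigma\big(\sigma^a-\nu_{(1)}^a\big)\ge a\,\sigma^a(\sigma-\nu_{(1)}).\qquad\square$$

**Lemma 9.** *For every finite nonempty subset $U$ of the domain there are strictly positive distributions $f_x$ on $\{0,1\}$, one for each $x\in U$, such that every $h\in H_\alpha$ satisfies*
$$\sum_{x\in U:\,h(x)\ne\star}\log\frac1{f_x(h(x))}\le C|U|^{1-\alpha}.$$

**Proof:** There are finitely many patterns on $U$, and the left side is convex in $f$. By the minimax theorem, it suffices to bound $\sum_{x\in U}\phi(\nu_x^0,\nu_x^1)$ for every finitely supported distribution $\nu$ on $H_\alpha$, where $\nu_x^b=\nu(h(x)=b)$.

Fix a vertex sequence for each concept, and let $\nu(w)$ be the probability that the sequence starts with $w$. Consider $x=(w,\{u,u'\})$ with $b(u)=0$ and $b(u')=1$. Then $\nu_x^0\le\nu(wu)$ and $\nu_x^1\le\nu(wu')$. Applying Lemma 8 at each $w$ gives a telescoping sum:
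$$\sum_x\phi(\nu_x^0,\nu_x^1)^p\le C\sum_w\Big(\nu(w)^p-\sum_u\nu(wu)^p\Big)\le C.$$
Hölder's inequality now gives $\sum_{x\in U}\phi(\nu_x^0,\nu_x^1)\le C|U|^{1-1/p}$. $\square$

The learner inserts the test point at a uniformly random position in the sample. It applies Lemma 9 to the set $U$ of distinct points in the resulting sequence $X_1,\dots,X_{n+1}$. At position $t$, with $X_t=x$, it predicts $b$ with probability proportional to
$$f_x(b)\exp\Big(-\frac\gamma2\,\big|\{i<t:X_i=x,\ Y_i\ne b\}\big|\Big).$$
The analysis is the usual one for exponential weights under bounded noise (see Ben-David et al., 2009).

Condition on the points, and fix $x\in U$ in the support of the target $h$. Let $\omega$ be the current odds against $h(x)$, and let $\rho=\omega/(1+\omega)$. At an occurrence of $x$, put $\xi=1$ if the label equals $h(x)$ and $\xi=-1$ otherwise. Then $\mathbb E\xi\ge\gamma$, and the conditional excess error at this position is $\rho\,\mathbb E\xi$.

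The potential $\log(1+\omega)$ changes by
$$\log\big(1+\rho(e^{-\gamma\xi/2}-1)\big)\le\rho\big(-\gamma\xi/2+\gamma^2/4\big),$$
whose conditional mean is at most $-\frac\gamma4\rho\,\mathbb E\xi$. The potential is nonnegative and starts at $\log(1/f_x(h(x)))$. Summing over $x$ and averaging over the position of the test point gives
$$\mathcal E(n,P,h)\le\frac{C\,\mathbb E\big[|U|^{1-\alpha}\big]}{\gamma(n+1)}.$$
This is $O(n^{-\alpha})$ uniformly. For fixed $P$, dominated convergence gives
$$\frac{\mathbb E|U|}{n+1}\le\sum_x\min\Big\{\mathbf P[X=x],\frac1{n+1}\Big\}\to0.$$
By Jensen's inequality, the bound is then $o(n^{-\alpha})$.

### D.2. Lower Bounds

All labels below are deterministic, so the pairs we construct are $\beta$-compatible for every $\beta$. Unused mass is placed on $x_0$, with label $0$.

For a labeling $y$ of the edges of $F_v$, let $E(u,y)$ be the set of edges at $u$ whose label is $b(u)$. These $2v$ sets partition the edges. One of them therefore carries at least a $1/(2v)$ fraction of the learner's error on $F_v$.

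**Minimax rate.** For large $n$, take the largest $v$ with $K(2v)^p\le n$. Give mass $1/(2n)$ to each edge of the copy of $F_v$ at the empty sequence, and choose $y$ uniformly at random. Each edge is unseen with probability at least $1/2$, so the expected error on $F_v$ is at least $v^p/(16n)$. Some concept with $u_1=u$, $E_1=E(u,y)$ and all later $E_j$ empty then has excess error at least $v^{p-1}/(32n)=\Omega(n^{-\alpha})$.

**Universal rate.** As in Bousquet et al. (2021), we support the distribution along one branch. Set $\pi_1=1/2$. Given $\pi_j$, choose $v_j$, let $e_j$ be the number of edges of $F_{v_j}$, and put
$$n_j=\lfloor e_j/(2\pi_j)\rfloor,\qquad\pi_{j+1}=\min\{\pi_j/2,\ 1/(8n_j)\}.$$
Then $n_j\ge v_j^p/4$ and $\sum_{i>j}\pi_i\le1/(4n_j)$. We take $v_j$ so large that $n_j>n_{j-1}$ and $R(n_j)\le\pi_jn_j^{-\alpha}/64$.

We choose vertices $u_j$ and labelings $y_j$ of $F_{v_j}$ inductively. Level $j$ of the distribution spreads mass $\pi_j$ uniformly over the copy of $F_{v_j}$ at $(u_1,\dots,u_{j-1})$, and labels it by $y_j$. The target has the sequence $u_1,u_2,\dots$ and the sets $E_j=E(u_j,y_j)$.

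Let $\Psi_j$ be the expected error on $E_j$ at sample size $n_j$, counted only on the event that no example comes from a level beyond $j$. This quantity does not depend on later choices.

Fix an edge of level $j$. With probability at least $1-n_j\pi_j/e_j-1/4\ge1/4$, the sample contains neither this edge nor any point of a later level. If $y_j$ is uniformly random, the learner then errs on the edge with probability $1/2$. Hence some choice of $(u_j,y_j)$ gives
$$\Psi_j\ge\frac{\pi_j}{16v_j}\ge\frac{\pi_j\,n_j^{-\alpha}}{64}\ge R(n_j).$$
Making this choice at every level yields a single compatible pair with $\mathcal E(n_j,P,h)\ge R(n_j)$ for all $j$. $\square$
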